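# A Short Proof of Linear-Time Optimal Factoring in Polytrees

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Li and D'Ambrosio's polytree theorem states that, for binary variables, an optimal factoring of the distributions relevant to a single-node query can be generated in linear time. Their argument goes through five special factoring problems. We give a shorter proof, based on one inequality that holds at every step of every factoring. Summed over the steps, the inequality telescopes to the exact cost of a message-passing strategy. The proof allows observations and arbitrary finite domains. When all domains have the same size, the factoring is generated in time linear in the number of nodes. Otherwise the time is linear in the size of the network, including its probability tables.

**KEYWORDS:** ***belief network, polytree, optimal factoring, message passing, lower bound***

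## 1. FACTORING IN BELIEF NETWORKS

A belief network represents a joint distribution as a product of tables $p(x\mid\pi_x)$, where $\pi_x$ is the set of parents of the node $x$. The network is a *polytree* if it has no undirected cycle. To find the probability of a node given some observations, one multiplies the relevant tables two at a time, summing out each unqueried variable as soon as possible. An arrangement of these products is a *factoring*. It is *optimal* if no other factoring uses fewer multiplications.

Li and D'Ambrosio [7] introduced the problem of finding an optimal factoring, and Bloemeke and Valtorta [1] showed that it is NP-hard in general. Theorem 1 of [7] gives a linear-time solution for a single queried node in a polytree, under that paper's convention that variables are binary. Their strategy refines polytree propagation [5] by choosing the order of the products around each table. Its justification uses five lemmas about special networks, followed by an induction over the polytree that is only indicated. We know of no other proof. Related results for tree-shaped tensor networks treat linear orders without outer products [10], or minimize the most expensive step instead of the total [11].

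We keep essentially the strategy of [7] and replace the proof of its optimality. Section 2 defines the problem and proves two short lemmas. Section 3 proves the theorem. No result from the literature is assumed.

## 2. THE FACTORING PROBLEM

### 2.1. An Example

Let a binary node $q$ have three independent binary parents $a,b,c$. Multiplying their marginals into $p(q\mid a,b,c)$ one at a time takes $16+8+4=28$ multiplications. The factoring

$$p(q)=\sum_c p(c)\Big[\sum_{a,b}p(q\mid a,b,c)\,[p(a)p(b)]\Big]$$

takes $4+16+4=24$. Thus it can pay to combine tables with no common variable. A proof of optimality must allow for such combinations, even between distant parts of the network.

### 2.2. Factorings and Their Costs

Let $d(v)\ge2$ be the number of values of the variable $v$. For a set $A$ of variables, put

$$w(A)=\prod_{v\in A}d(v),\qquad s(A)=\sum_{v\in A}d(v).$$

The following is the cost model of [7] for one target variable.

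**DEFINITION 2.1** *Let $S_1,\dots,S_n$ be sets of variables, called* factors, *and let $q$ be the queried variable. A* factoring *is a rooted binary tree whose leaves are the factors. Its internal nodes are called* steps. *Each leaf passes its set upward. A step that receives $Y$ and $Z$ costs $w(Y\cup Z)$. It passes upward those members of $Y\cup Z$ that equal $q$ or occur in a factor not below the step. The cost of the factoring is the total cost of its steps.*

Factors with different indices count as different factors, even if they are equal as sets.

### 2.3. Mapping a Polytree Query to a Tree of Factors

Consider an unobserved queried node $q$ and a possibly empty set of observations of positive probability. A variable with only one value is treated as observed. As in [7], observations are instantiated and only the relevant tables are factored. These are found in linear time by the usual pruning [3], as follows.

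Keep $q$, the observed nodes, and their ancestors. The tables of all other nodes sum out to one. The factor of a kept node $x$ is the set of unobserved variables in $\{x\}\cup\pi_x$. Form the factor graph [6], which joins each factor to its variables. This graph has no cycle, because it is a subgraph of the graph obtained from the polytree by splitting each node into two adjacent vertices, a factor taking the incoming arcs and a variable taking the outgoing arcs. Keep only the component of $q$, since the others contribute a constant that cancels on normalization.

Let $S_1,\dots,S_n$ be the remaining factors. Add a dummy factor $S_0=\{q\}$, which is never multiplied, and root the resulting tree $G$ at $S_0$. For $i\ge1$, call the variable above $S_i$ its *output*, and its other variables its *inputs*. Let $r(v)$ be the number of factors, including $S_0$, that contain $v$. Two properties will be used:

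1. Different factors share at most one variable, because $G$ has no cycle.
2. Every variable $v$ of $G$ has $r(v)\ge2$. It occurs in its own factor, and also in $S_0$ (if $v=q$) or in the factor of a kept child (if $v\ne q$).

### 2.4. Two Results for a Single Factor

A *bracketing* of a nonempty set $A$ is a rooted binary tree whose leaves are the members of $A$. An internal node with the set $B$ of leaves below it costs $w(B)$. Let $M(A)$ be the least total cost of a bracketing, and put $M(\varnothing)=0$. Then $M(A)=0$ for $|A|\le1$, and otherwise

$$M(A)=w(A)+\min_{\varnothing\ne B\subsetneq A}\big[M(B)+M(A\setminus B)\big].\tag{1}$$

The first lemma is used for optimality, and the second only for the running time.

**LEMMA 1** *If $A=B\cup C$, where $B$ and $C$ are proper subsets of $A$, then*

$$M(A)-M(B)-M(C)\le w(A)-s(B\cap C).$$

**Proof** The nonempty sets $B$ and $C\setminus B$ partition $A$, so $M(A)\le w(A)+M(B)+M(C\setminus B)$. From an optimal bracketing of $C$, delete the leaves in $B\cap C$ one at a time. Deleting $v$ eliminates its parent, which costs at least $d(v)$, and raises no other cost. Hence $M(C\setminus B)\le M(C)-s(B\cap C)$. ■

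**LEMMA 2** *An optimal bracketing of $A$ can be found in time $O(|A|)$ if its variables have the same domain size, and in time $O(w(A))$ in general.*

**Proof** For a common size $d$, we show by a classical convexity argument (cf. [4]) that repeated halving is optimal. Its cost on $k$ variables is given by $m(1)=0$ and $m(k)=d^k+m(\lfloor k/2\rfloor)+m(\lceil k/2\rceil)$. The differences $\delta(k)=m(k+1)-m(k)$ satisfy

$$\delta(k)=(d-1)d^k+\delta(\lfloor k/2\rfloor)\qquad(k\ge2).$$

Thus $\delta(2)\ge\delta(1)$, and by induction $\delta$ is nondecreasing. Consequently $m(i)+m(k-i)$ is least at $i=\lfloor k/2\rfloor$, so $m(|A|)$ satisfies (1) and equals $M(A)$. The halving tree is built in time $O(|A|)$.

In general, let $A$ have $a$ binary variables and $b$ others. Solve (1) by dynamic programming, recording for each subset its nonbinary members and the number of its binary members. There are at most $(a+1)^2\,3^b$ splits to examine in all. This is $O(2^a3^b)$, and $2^a3^b\le w(A)$. ■

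Here, as usual, an operation on integers of length logarithmic in the input size takes unit time.

## 3. OPTIMAL FACTORING FOR POLYTREES

**THEOREM 1** *For a single-node query in a polytree, with or without observations, the least cost of a factoring of the relevant factors $S_1,\dots,S_n$ is*

$$\sum_{i=1}^n M(S_i)+\sum_v\big(r(v)-2\big)d(v),\tag{2}$$

*where $v$ ranges over their variables. If all domain sizes are equal, and in particular if all variables are binary, an optimal factoring can be generated in time linear in the number of nodes. For arbitrary finite domains, it can be generated in time linear in the size of the network, including its tables.*

**Proof** We construct a factoring of cost (2) and then show that none is cheaper.

*The strategy.* Work upward through $G$ with two operations.

1. *At a variable $v$.* Each of the $r(v)-1$ factors just below $v$ has produced the set $\{v\}$. Combine these results, at cost $(r(v)-2)d(v)$, into the *message* for $v$.
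2. *At a factor $S\ne S_0$ with output $u$.* Take an optimal bracketing of $S$ and walk from its root to the leaf $u$, starting with $S$ as the current result. Suppose a node on the way splits $A$ into $B$ and $C$, with $u\in C$. Combine the messages for $B$ as the bracketing prescribes, and then combine their product with the current result $A$. This last step costs $w(A)$, sums out $B$, and leaves $C$. Each internal node of the bracketing is paid for once, so we reach $\{u\}$ at cost $M(S)$.

The message for $q$ answers the query at total cost (2). Since $G$ has linearly many edges, Lemma 2 gives both time bounds.

*Optimality.* The case $n=1$ is trivial, so take any factoring with $n\ge2$. Attach $S_0$ above its root. This gives a tree $T$ with leaves $S_0,\dots,S_n$ in which every step has degree three. Let $T_v$ be the smallest subtree containing the $r(v)$ leaves in which $v$ occurs, and say that its edges *carry* $v$. By Definition 2.1 and property 2, a variable is passed along an edge exactly when it occurs on both sides of that edge, that is, when the edge carries it.

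At a step $t$, each variable is carried by zero, two, or three of the incident edges. Let $D_t$ be the set carried by at least two, and $X_t$ the set carried by all three. The step costs $w(D_t)$. Since $T_v$ has $r(v)$ leaves, it has $r(v)-2$ vertices of degree three. Therefore

$$\sum_t s(X_t)=\sum_v\big(r(v)-2\big)d(v).\tag{3}$$

Now fix a factor $S_i$ and a step $t$. Let $A$ be the part of $S_i$ carried by the edge from $t$ toward the leaf $S_i$, and let $B$ and $C$ be the parts of $S_i$ carried by the other two edges at $t$. For each $v\in S_i$, the subtree $T_v$ contains the leaf $S_i$, so

$$A=B\cup C\subseteq D_t,\qquad B\cap C=A\cap X_t.$$

Put $g_i(t)=M(A)-M(B)-M(C)$. When $g_i$ is summed over all steps, the two terms for each edge between steps cancel. The edge at the leaf $S_i$ contributes $M(S_i)$. The edge at any other leaf carries at most one variable of $S_i$, by property 1, and contributes zero. Hence

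$$\sum_t g_i(t)=M(S_i).\tag{4}$$

By (3) and (4), it suffices to prove that at every step

$$s(X_t)+\sum_{i=1}^n g_i(t)\le w(D_t).\tag{5}$$

Fix $t$. A factor with $B=A$ or $C=A$ has $g_i(t)\le0$. List the sets $A$ of the remaining factors as $A_1,\dots,A_k$, in order of nondecreasing depth of those factors in $G$. Each $A_j$ is a union of two proper subsets, so it has at least two members. By Lemma 1, its factor contributes at most $w(A_j)-s(A_j\cap X_t)$. Append to the list the singleton $\{v\}$ for each $v\in X_t$ that lies in no $A_j$. The left side of (5) is then at most the sum of $w$ over the list.

Let $Y$ be a set on the list other than the first, and let $U$ be the union of its predecessors. Neither of $Y$ and $U$ contains the other. Indeed, if $Y$ is a singleton, they are disjoint and nonempty. If $Y=A_j$, both have at least two members, and they can share only the output of the factor of $A_j$, because its inputs occur elsewhere only in deeper factors. As every domain size is at least two,

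$$w(U\cup Y)\ge2\max\{w(U),w(Y)\}\ge w(U)+w(Y).$$

Applying this along the list shows that the sum of $w$ over the list is at most $w$ of its union. That union lies in $D_t$, which proves (5). ■

## 4. DISCUSSION

The representation of a variable by a subtree $T_v$ comes from branch decompositions [9]. O'Gorman [8] uses it, together with an extra root leaf, to express the exact cost of a tensor contraction. Operation 2 can be viewed as moving the root of a bracketing to the leaf $u$. The invariance of contraction cost under such a move was shown by Evenbly and Pfeifer [2]. Dynamic programming over subsets already appears in [7]. The contribution here is the telescoping sum (4) and the inequality (5).

This argument removes the need to analyze special networks. The two long inductions of [7], in Lemmas 1 and 2 there, turn out to concern the same function $m$, with $d=2$. The optimal costs for their Lemmas 2 to 5 can be read off from (2) as $m(n)$, $m(n)+2$, $m(n)+2(k-1)$, and $4(n-1)$, in their notation. No induction on the polytree is needed for optimality, since (5) applies equally to steps that combine distant tables.

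For unequal domains, halving need not be optimal. With sizes $2,2,2,100$ it costs $1004$, while separating the large variable first costs $812$. Xu et al. [12, Theorem 7] show that minimizing the number of multiplications is NP-hard for tree-shaped tensor networks, using stars whose dimensions are given as numbers. This is consistent with Theorem 1, whose time bound for unequal domains is measured against the tables themselves.

## 5. CONCLUSIONS

For a single-node query in a polytree, the optimal factoring cost is a sum of one term for each relevant table and one term for each of their unobserved variables. Message passing with an optimal bracketing at each table attains this sum, and one local inequality shows that no factoring does better. The theorem of Li and D'Ambrosio is the case of binary domains.
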